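# Self-Training at the Smallest Pace Follows the Gradient of the Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Under support isolation, a deterministic filter decides which instances are labeled, so every label on the rejected side must be extrapolated. Small-paced self-training does this by passing labels over short distances. Its known error bound is exponential in the number of rounds and becomes vacuous as the pace shrinks. We determine the exact large-sample limit of the method at its smallest pace, for two-dimensional features. A rejected instance inherits the label found where its gradient ascent line for the data density enters the accepted region. If the line ends at a rejected mode, an explicit overflow rule applies. No margin, expansion or separation assumption is needed, and the limit gives an exact formula for the asymptotic error. The result rests on a new theorem on Euclidean minimum spanning trees: Prim's algorithm on a planar sample follows the gradient lines of the density, with polynomially small error.

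## 1 Introduction

Self-training enlarges a labeled set with its own predictions. This is especially attractive when labels are collected behind a filter. A lender that approves applicants by a fixed rule, for example, sees the features of all applicants and the repayment of approved ones only. The labeled and unlabeled distributions then have disjoint supports.

Xie, Sun and Li [1] call this *support isolation*. They propose to cross the filter in small paces, pseudo-labeling in each round only instances that are close to labeled ones. Under margin and small-shift conditions, they bound the error after $t$ rounds by $\gamma^t$ times a one-round error, with $\gamma>2$. Smaller paces need more rounds, so this leaves open the basic question: *which classifier does small-paced self-training learn on the rejected side?*

We answer it for the smallest possible pace, where the unlabeled instance nearest to the labeled set copies its neighbor's label in each round. This is also the textbook propagating nearest-neighbor rule [2]. It has no parameters and runs for a linear number of rounds.

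It is not evident that such a rule has a deterministic limit. It only compares distances of order $n^{-1/2}$. Over such a distance the density changes by $O(n^{-1/2})$, while the local arrangement of points is entirely random. Nevertheless, the slight trend in the density decides where every label travels. We make two contributions, both in the plane.

1. We prove that the tree grown by Prim's algorithm from a sample point stays within $n^{-\alpha}$ of the gradient ascent line through that point, for an absolute constant $\alpha>0$ (Theorem 3.4).
2. We identify the accepted point $\psi(x)$ from which a rejected point $x$ receives its label in the limit (Theorem 3.5). With $\eta(x)=\mathbb E[Y\mid X=x]$, the error on the rejected side converges to the mean of $\frac12\big(1-\eta(X)\eta(\psi(X))\big)$ (Corollary 3.6).

## 2 Problem Setup

Let $(X_i,Y_i)_{i\le n}$ be i.i.d. in $\mathbb R^2\times\{-1,+1\}$, and let $p$ be the density of $X$. The learner sees every $X_i$, and sees $Y_i$ exactly when $X_i$ lies in the accepted region $L$.

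**Assumption 2.1.** The density $p$ is positive and $C^3$, tends to zero at infinity, and has only nondegenerate critical points. The region $L\neq\mathbb R^2$ is the closure of a nonempty open set with $C^2$ boundary, and $\partial L$ contains no critical point.

Let $\Phi_t$ be the flow of $\dot x=\nabla p(x)$. The *ascent line* of $x$ is $(\Phi_t(x))_{t\ge0}$.

**Definition 2.2 (Lakes and gates).** Let $\lambda(x)$ be the supremum, over curves from $x$ to $L$, of the minimum of $p$ on the curve. If $\lambda(x)<p(x)$, the component $\Lambda$ of $\{p>\lambda(x)\}$ containing $x$ is a *lake*. It is disjoint from $L$, and $\lambda$ has a constant value $\lambda_\Lambda$ on it. A *gate* of $\Lambda$ is a point of $\partial\Lambda$ that is critical or lies in $L$.

**Definition 2.3 (Source).** For $x\notin L$, define $\psi(x)$ as follows.

1. If the ascent line of $x$ meets $L$, and the first meeting is transversal, then $\psi(x)$ is that meeting point.
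2. If the line avoids $L$ and reaches a lake whose only gate $g$ lies in $L$, then $\psi(x)=g$.
3. Suppose the line avoids $L$ and reaches a lake whose only gate $g$ is a saddle, and exactly one of the two ascent lines issuing from $g$ lies outside the lake. Then $\psi(x)=\psi(x')$ for $x'$ on that line close to $g$.

We say that $x$ *has a source* if this recursion ends after finitely many steps.

*Remark 2.4.* If the points of every lake have a source, then almost every rejected point has one. Indeed, every ascent line converges to a critical point. The lines converging to saddles or minima cover a null set, and by Sard's theorem so do those tangent to $\partial L$. Any other line either enters $L$ transversally or converges to a rejected mode, which lies in a lake. If $L$ contains all modes, there are no lakes.

## 3 Self-Training at the Smallest Pace

### 3.1 The Framework

> **Algorithm 1** Smallest-paced self-training
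>
> **repeat**
>
> &emsp;Find the closest pair consisting of a (pseudo-)labeled point and an unlabeled point.
>
> &emsp;Copy the label of the first to the second.
>
> **until** all points are labeled.

This is a limiting case of Algorithm 2 in [1]. Let the matching distance $\delta$ increase continuously, and let one matched pair suffice for a round. Accept for each matched point its partner's label, which is what a model fitting the partners with margin $\delta$ predicts. Each increase of $\delta$ then releases one cluster through one edge, and the final labels are those of Algorithm 1.

A test point $x$ receives the label $\hat y_n(x)$ of its nearest sample point. Let $\psi_n(x)$ be the accepted sample point from which that label descends.

Almost surely all interpoint distances differ. Let $\mathcal T$ be the Euclidean minimum spanning tree. *Prim's algorithm from $z$* grows a subtree of $\mathcal T$ from $z$ by repeatedly adding the shortest outgoing edge. Algorithm 1, started from any labeled set $U$, is Prim's algorithm with $U$ merged into one vertex. Its edges form a subforest of $\mathcal T$, and we call the forest path from $z$ to $U$ the *branch* of $z$. We use three elementary facts.

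**(F1)** Edges of $\mathcal T$ do not cross, and the disc having such an edge as diameter contains no other sample point. Each component of the graph joining points at distance at most $r$ is spanned by edges of $\mathcal T$. Two branches that meet coincide afterwards.

**(F2)** For $z\notin U$, let $r(z)$ be the least $r$ such that steps of length at most $r$ join $z$ to $U$. The *pond* of $z$ is the set reachable from $z$ by strictly shorter steps. The edge of length $r(z)$ leaves the pond and is its *outlet*. Put $z_0=z$, and let $z_{k+1}$ be the far end of the outlet of $z_k$. Then $r(z_k)$ is strictly decreasing, and the branch of $z$ passes through these ponds and outlets in order. Prim's algorithm from $z$ fills the same ponds in order until it meets $U$. Hence all points it has taken by then inherit the label of the first point of $U$ that it takes.

**(F3)** If an edge $yy'$ of $\mathcal T$ crosses a segment $vv'$ between sample points, then $y$ or $y'$ is within $|v-v'|$ of $v$. Indeed, the quadrilateral $yvy'v'$ has acute angles at $v$ and $v'$ by (F1), so it has an obtuse angle at $y$ or $y'$.

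### 3.2 Theoretical Analysis

The idea is to divide a branch into short stretches. If the density were linear, the sideways displacement of a stretch would have mean zero by reflection symmetry. The difficulty is that a spanning tree is very sensitive to its points, so the quadratic term of the density could create a drift. We show that it does not.

**The homogeneous model.** Let $\nu$ be the critical intensity for percolation of a planar Poisson process with connection distance $1$. On a process of intensity $\nu$, let $G^\theta$ join points at distance at most $e^\theta$, for $|\theta|\le\frac12$. The union of the discs of diameter $e^\theta$ around the points is *occupied*, and its complement is *vacant*. We call these the two colors.

Let $J(R)$ be the interval of those $\theta$ for which, at every dyadic scale $16\le r\le R$, each color crosses a $3r\times r$ rectangle lengthwise with probability below $1-\delta_0$. The absolute constant $\delta_0$ is fixed in Appendix A.1. Let $\Delta(R)$ be the length of $J(R)$.

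Write $S(r)=[-r,r]^2$, let $A(r,r')$ be the annulus between $\partial S(r)$ and $\partial S(r')$, and put $r_0=100$. A graph component *crosses* an annulus if it comes within distance $2$ of both boundaries. Let $\mu_t(r,r')$ be the probability that *some* graph $H$ with $G^{-t}\subseteq H\subseteq G^t$, restricted to $A(r,r')$, has two distinct crossing components.

**Lemma 3.1.** *There are absolute constants $a\in(0,1]$ and $C,C_0$ such that $0<\Delta(R)\le CR^{-a}$. Moreover, for every $\kappa>0$, $R\ge r_0$ and $M\ge1$,*
$$r^2\mu_t(r_0,r)\le \frac{C_\kappa (MR^\kappa)^{C_0}}{\Delta(R)}\qquad\text{if } t\le\min\{M\Delta(R),\tfrac12\}\text{ and } r_0\le r\le MR .$$

This lemma will bound the number of points whose removal can redirect a branch. It is proved in Appendix A.

**The inhomogeneous model.** Put $N=\sqrt n$, Poissonize the sample, and dilate it by $N$. Its intensity becomes $f(z)=p(z/N)$. Define the *height*
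$$h=\tfrac N2\log(f/\nu),$$
and let $G_u$ join points at distance at most $e^{-u/N}$. Near $z$, the graph $G_u$ resembles a dilated copy of $G^\theta$ with $\theta=(h(z)-u)/N$.

The *level* of a sample point is $u(z)=-N\log r(z)$, with $u=\infty$ on $U$. Levels are constant on ponds and nondecreasing along branches, and the branch of $z$ lies in $G_{u(z)}$.

Let $\xi$ be the largest dyadic number with $N\Delta(\xi)\ge\xi$, and put $\epsilon=\xi/N$. By Lemma 3.1, for large $N$,
$$\xi\to\infty,\qquad \epsilon\le N^{-a/3},\qquad N\Delta(2\xi)<2\xi. \tag{1}$$

Fix a compact ascent arc without critical points. Its dilated copy has a neighborhood $\mathcal B$ that is a rectangle in coordinates $(s,h)$, where $s$ is constant along ascent lines. The gradients of $s$ and $h$ are orthogonal and of order one, and their second derivatives are $O(1/N)$. The coordinates extend to a larger rectangle $\mathcal B^+$, with margins of order $N$. In the next two lemmas, $U$ consists of the points above a height midway between the tops of $\mathcal B$ and $\mathcal B^+$.

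We write *w.o.p.* for "with probability $1-O(N^{-A})$ for every fixed $A$".

**Lemma 3.2.** *There is $\Gamma=(\log N)^{O(1)}$, with $\Gamma\ge\log^3N$, such that the following holds w.o.p., uniformly over intensities $\tilde f$ with $|\log(\tilde f/f)|\le\epsilon/100$. Every pond meeting $\mathcal B$ has diameter at most $\Gamma\xi$. Every piece of a branch in $\mathcal B$, running from $z$ to $z'$, has diameter at most*
$$\Gamma\,\big(h(z')-h(z)+\Gamma\xi\big). \tag{2}$$

Thus a branch cannot travel far without climbing. The bound does not yet say in which direction it climbs.

**Lemma 3.3.** *Let $b>0$ be a sufficiently small absolute constant, and put $w=\xi N^b$ and $m=\Gamma^2\xi$. For $x\in\mathcal B$, let $Z(x)$ be the first point of level at least $h(x)+w$ on the branch of the sample point nearest to $x$. There is a random variable $D(x)$, determined by the points in the strip $\{-2m<h-h(x)<w+2m\}$, such that*
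$$|D(x)|\le C\Gamma^2w,\qquad |\mathbb E D(x)|\le\xi ,$$
*and w.o.p. $s(Z(x))-s(x)=D(x)+O(\xi)$ for all $x\in\mathcal B$.*

The sideways drift of a stretch is therefore negligible compared with its height $w$. Chaining the stretches gives the main theorems, which are stated for the original sample of size $n$.

**Theorem 3.4.** *There is an absolute constant $\alpha>0$ with the following property. Let $p$ be a positive $C^3$ density on $\mathbb R^2$, let $\mathcal K$ be a compact set without critical points, and let $T>0$. For a sample point $z\in\mathcal K$, run Prim's algorithm from $z$ until it first takes a point of density at least $p(\Phi_T(z))$. With probability $1-O(n^{-A})$ for every $A$, simultaneously for all such $z$, the resulting tree is within Hausdorff distance $n^{-\alpha}$ of the arc $\Phi_{[0,T]}(z)$.*

**Theorem 3.5.** *Under Assumption 2.1, if $x\notin L$ has a source, then $\psi_n(x)\to\psi(x)$ almost surely. In case 1 of Definition 2.3, $|\psi_n(x)-\psi(x)|=O(n^{-\alpha})$ almost surely.*

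**Corollary 3.6.** *Suppose also that almost every rejected point has a source at which $\eta|_L$ is continuous. For an independent test pair $(X,Y)$,*
$$\Pr\big(\hat y_n(X)\ne Y\mid X\notin L\big)\ \longrightarrow\ \tfrac12\,\mathbb E\big[1-\eta(X)\,\eta(\psi(X))\mid X\notin L\big].$$
*For deterministic labels $Y=y(X)$, the error tends to zero if and only if $y=y\circ\psi$ almost everywhere outside $L$.*

The Cover–Hart limit for the supervised nearest-neighbor rule is $\frac12\mathbb E[1-\eta(X)^2]$ [7]. Support isolation moves one of its two factors to the source. Lemmas 3.2 and 3.3 and the three results above are proved in Appendix B.

## 4 Examples

**A straight boundary is continued as a parabola.** Let $X\sim\mathcal N(0,\operatorname{diag}(2,1))$, $Y=\operatorname{sign}(X_2-X_1)$ and $L=\{x_1\le1\}$. The ascent lines on the rejected side are $x_2=cx_1^2$, so $\psi(x)=(1,x_2/x_1^2)$. Self-training converges there to $\operatorname{sign}(x_2-x_1^2)$. With identity covariance it would recover the true classifier. Rescaling one feature can therefore decide whether the method is consistent.

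**A filter that rejects the mode.** Keep the same $X$ and take $L=\{x_1\ge1\}$. There is one lake, with gate $(1,0)$, and every rejected point has this source. If the labels are constant near $(1,0)$, the limit is constant on the whole rejected side, whatever the other labels are.

**Clustering.** Let $L$ be a union of small discs, one around each mode. Almost every point is eventually attached to the disc whose mode attracts it. Thus the seeded minimum spanning forest recovers the basins of attraction of $p$.

## 5 Related Work

Guarantees for self-training typically assume margins along a sequence of domains [1, 3], a short path of domains [5], or expansion with separation [4]. The closest nonparametric result is that of Cholaquidis, Fraiman and Sued [6]. They prove consistency of a sequential kernel rule when a deep density valley separates the classes. These are sufficient conditions for success. Corollary 3.6 gives the limit whether or not the method succeeds.

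Mean shift recovers gradient lines by estimating the gradient [10], and gradient lines connect the level sets of the population cluster tree [11]. Algorithm 1 forms no such estimate. For the minimum spanning tree itself, Hartigan [8] and Penrose [9] proved fractional consistency of single linkage, which does not locate the boundary between two trees. On a fixed weighted graph, minimum spanning forests correspond to watershed cuts [12]. To our knowledge, their continuum limit on a sample from a nonuniform density was not known.

The picture of invasion in a gradient as a directed random walk of critical blobs comes from the experiments and simulations of Meakin et al. [13]. The scale $\xi$ is the front width of gradient percolation [14]. Garban, Pete and Schramm [18] constructed the scaling limit of the homogeneous minimum spanning tree on the triangular lattice.

Appendix A adapts Kesten's near-critical theory [15] and the interface form of arm separation from [16]. Four-arm events with arms at different parameters appear in [17], and related stability estimates underlie [18]. For the Boolean model, quasi-multiplicativity at the critical point is proved in [19]. We need it throughout the critical window and so give a proof.

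## 6 Conclusion

At its smallest pace, self-training transports labels along the gradient lines of the density, and it is consistent exactly when the true labels are transported in the same way. Our proof uses planarity both for crossing estimates and to trap one branch between others. We expect the same limit in higher dimensions but have not proved it. The exponent $\alpha$ is not explicit.

## References

[1] Z. Xie, H. Sun, M. Li. Semi-supervised learning with support isolation by small-paced self-training. *AAAI*, 2023.

[2] X. Zhu, A. Goldberg. *Introduction to Semi-Supervised Learning*. Morgan & Claypool, 2009.

[3] A. Kumar, T. Ma, P. Liang. Understanding self-training for gradual domain adaptation. *ICML*, 2020.

[4] C. Wei, K. Shen, Y. Chen, T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. *ICLR*, 2021.

[5] H. Wang, B. Li, H. Zhao. Understanding gradual domain adaptation: improved analysis, optimal path and beyond. *ICML*, 2022.

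[6] A. Cholaquidis, R. Fraiman, M. Sued. On semi-supervised learning. *TEST*, 2020.

[7] T. Cover, P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory*, 1967.

[8] J. Hartigan. Consistency of single linkage for high-density clusters. *JASA*, 1981.

[9] M. Penrose. Single linkage clustering and continuum percolation. *J. Multivariate Anal.*, 1995.

[10] E. Arias-Castro, D. Mason, B. Pelletier. On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm. *JMLR*, 2016.

[11] E. Arias-Castro, W. Qiao. Moving up the cluster tree with the gradient flow. arXiv:2109.08362.

[12] J. Cousty, G. Bertrand, L. Najman, M. Couprie. Watershed cuts: minimum spanning forests and the drop of water principle. *IEEE TPAMI*, 2009.

[13] P. Meakin, J. Feder, V. Frette, T. Jøssang. Invasion percolation in a destabilizing gradient. *Phys. Rev. A*, 1992.

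[14] P. Nolin. Critical exponents of planar gradient percolation. *Ann. Probab.*, 2008.

[15] H. Kesten. Scaling relations for 2D-percolation. *Comm. Math. Phys.*, 1987.

[16] O. Schramm, J. Steif. Quantitative noise sensitivity and exceptional times for percolation. *Ann. of Math.*, 2010.

[17] M. Damron, A. Sapozhnikov, B. Vágvölgyi. Relations between invasion percolation and critical percolation in two dimensions. *Ann. Probab.*, 2009.

[18] C. Garban, G. Pete, O. Schramm. The scaling limits of the minimal spanning tree and invasion percolation in the plane. *Ann. Probab.*, 2018.

[19] C. Bhattacharjee, G. Peccati, D. Yogeshwaran. Spectra of Poisson functionals and applications in continuum percolation. Preprint, 2024.

[20] L. Köhler-Schindler, V. Tassion. Crossing probabilities for planar percolation. *Duke Math. J.*, 2023.

[21] R. O'Donnell, M. Saks, O. Schramm, R. Servedio. Every decision tree has an influential variable. *FOCS*, 2005.

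[22] R. Meester, R. Roy. *Continuum Percolation*. Cambridge University Press, 1996.

[23] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2018.

## A Proof of Lemma 3.1

The positive constants $c,C$ may change from line to line. In this appendix they are absolute unless a subscript says otherwise.

### A.1 Tools

We use the following known results.

- **Poisson calculus** [22, 23]. We use the Harris–FKG inequality, the Mecke formula, and the BK inequality $\Pr(E\circ F)\le\Pr(E)\Pr(F)$. Here $E,F$ are increasing, and $E\circ F$ means that disjoint sets of points witness them. For a bounded functional $F$ of a bounded region and intensities $f_\tau=f_0+\tau(f_1-f_0)$,
$$\frac{d}{d\tau}\mathbb E_\tau F=\int(f_1-f_0)(v)\,\mathbb E_\tau[F(\omega\cup\{v\})-F(\omega)]\,dv. \tag{3}$$
- **RSW** [20]. For every positively associated bond percolation on $\mathbb Z^2$ that is invariant under the lattice symmetries, the lengthwise crossing probability of a $3:1$ rectangle is at least a fixed increasing homeomorphism of $[0,1]$ applied to the widthwise one. This holds for each of our colors: declare a bond of a fine lattice open if it lies in that color, and let the mesh tend to zero.
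- **OSSS** [21]. If a randomized algorithm determines a Boolean function $F$ of independent variables, then $\operatorname{Var}F\le\sum_i\Pr(i\text{ is read})\Pr(\text{resampling }i\text{ changes }F)$.
- **Gluing** [15]. Let $V,V^+,V^-$ be disjoint regions. Let $E^+,F^+$ be increasing and $E^-,F^-$ decreasing, with $E^\pm$ determined by $V\cup V^\pm$ and $F^\pm$ by $V^\pm$. Conditioning on $V$ and using FKG gives
$$\Pr(E^+\cap E^-\cap F^+\cap F^-)\ge\Pr(E^+\cap E^-)\Pr(F^+)\Pr(F^-). \tag{4}$$

By Peierls' argument, we can fix $\delta_0$ with the following property. If one color crosses a $3r\times r$ rectangle lengthwise with probability above $1-2\delta_0$, for some $r\ge16$, then that color percolates, and the other joins a unit square to distance $d$ with probability at most $Ce^{-cd/r}$.

This condition is open in $\theta$, so it fails for both colors at the critical value $\theta=0$. Hence $J(R)$ contains a neighborhood of $0$. We obtain two properties.

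**(P1)** If $\theta>\Delta(R)$, a vacant path joins a unit square to distance $d$ with probability at most $Ce^{-cd/R}$. If $\theta<-\Delta(R)$, the same holds for occupied paths.

**(P2)** If $\theta\in J(R)$, both colors cross rectangles of bounded aspect ratio, at scales from $1$ to a fixed multiple of $R$, with probability at least $c$. This follows from duality, RSW and FKG. At these scales, each color therefore crosses $A(r,r')$ with probability at most $C(r/r')^c$.

In A.2–A.4 we assume $\theta\in J(R)$, and all radii named in the statements lie in $[r_0,R]$. An *arm* is a crossing in one color. An *interface* is an arc of the boundary of the occupied set.

### A.2 Three arms in a half-plane

**Lemma A.1.** *The upper half of $A(r,r')$ has three arms of alternating colors with probability at most $C(r/r')^{1+c}$.*

*Proof.* We may assume that $k=r'/r$ is large. We treat an occupied middle arm; the other case is symmetric.

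Enlarge the event by requiring the middle arm to cross only the upper half of $A(5r,r')$, with its outer end between those of the vacant arms. Given the points outside $S(4r)$, the enlarged event is decreasing. By FKG and (P2), we can add a vacant circuit in $A(2r,3r)$ at constant cost. Call the origin *capped* if all this occurs. In that case the vacant paths confine the component of the middle arm in $S(r')$ to ordinates at least $-3r$, and this component meets $S(5r)$.

Count the capped points of the grid $r\mathbb Z^2\cap S(r'/10)$. A row containing one lies within $5r$ of the lowest ordinate of some component, of the middle color in $S(r'/2)$, that crosses $A(r'/4,r'/2)$. The expected number of such components is $O(1)$. For occupied components this follows from BK and (P2). For vacant components it follows because occupied ones separate them. So the expected number of rows containing a capped point is $O(1)$.

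A capped point has an arm from radius $5r$ to radius $r\sqrt k$, which has probability at most $Ck^{-c}$. These events are independent along progressions of step $C\sqrt k$ in a row. Apply Hoeffding's inequality to each progression. Except with probability $O(k^{-2})$, every row then has at most $Ck^{1-c'}$ capped points.

The expected number of capped points is thus $O(k^{1-c'})$. The grid has order $k^2$ points, and translation invariance completes the proof. ∎

### A.3 Prescribing the ends of four arms

Let $\pi(r,r')$ be the probability of four alternating arms in $A(r,r')$, with $\pi(r,r)=1$. Consider the four cones of half-angle $\pi/8$ around the coordinate half-axes. For $r'\ge16r$, let $\mathsf L(r,r')$ be the event that there are four arms whose parts in $A(r,2r)\cup A(r'/2,r')$ lie in the east, north, west and south cones respectively. The east and west arms must be occupied and the others vacant.

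**Lemma A.2.** $\pi(r,r')\le C\Pr(\mathsf L(r,r'))$.

*Proof.* Call a radius $\rho$ *bad* if, for some $y\in\partial S(\rho)$, two disjoint interfaces on the same side of $\partial S(\rho)$ cross $y+A(\sigma\rho,\rho/4)$.

Given $\delta>0$, we can choose $\sigma$ so that this has probability at most $\delta$ whenever $\sigma\rho\ge r_0$. Points within $\sigma^\gamma\rho$ of a corner contribute $O(\sigma^{c\gamma})$ by (P2). Elsewhere, two interfaces give three alternating arms in a half-plane. By Lemma A.1 these points contribute $O(\sigma^{-1+(1-\gamma)(1+c)})$. For small fixed $\gamma>0$, both terms tend to zero with $\sigma$.

Take radii $\rho_0<\dots<\rho_k=r'/16$ with ratio $4$, descending as far as possible subject to $\rho_0\ge\max\{16r,r_0/\sigma\}$. If there is no such radius, (P2) gives $\Pr(\mathsf L)\ge c_\sigma$ and we are done. Otherwise (P2) gives $\Pr(\mathsf L)\ge c_\sigma C_1^{-k}$, with $C_1$ absolute.

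For $i<k-j$, let $E_{ij}$ be the event that $A(\rho_i,\rho_{k-j})$ has four alternating arms and neither of its radii is bad. We claim that
$$\Pr(\mathsf L)\ge c_\sigma C_1^{-i-j}\Pr(E_{ij}). \tag{5}$$

On $E_{ij}$, take four consecutive crossing interfaces and follow each closely on its counterclockwise side. This gives four alternating arms. Each endpoint is at sup-distance more than $\sigma\rho$ from the other three arms, where $\rho$ is the radius on which it lies. Round the eight endpoints to a mesh $\sigma\rho/10$. At cost $c_\sigma$, fix the rounded points $y$.

We now have the intersection of an increasing and a decreasing event. In it, each arm joins its two squares $y+S(\sigma\rho/10)$ inside the annulus, and avoids the squares $y+S(\sigma\rho/2)$ of the other color.

For each $y$, add a circuit of its color in $y+A(\sigma\rho/5,\sigma\rho/4)$. Also add a path of that color from inside this circuit, leading away from the annulus into the appropriate cone and along it to radius $r$ or $r'$. The cyclic order lets us use disjoint corridors that approach the annulus only within their own squares. Reaching the cones costs $c_\sigma$, and following them costs an absolute factor per scale. Inequality (4) now gives (5).

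Decompose according to the smallest and largest radii that are not bad. By independence,
$$\pi(r,r')\le(k+1)\delta^k+\sum_{i<k-j}\delta^{i+j}\Pr(E_{ij}).$$
Taking $\delta=1/(2C_1)$ completes the proof. ∎

### A.4 Four-arm estimates

**Lemma A.3.** *There is $a\in(0,1]$ such that, for $r\le r'\le r''$,*
$$\pi(r,r')\pi(r',r'')\le C\pi(r,r''),\qquad \pi(r,r')\ge c\,(r/r')^{2-a}. \tag{6}$$
*Moreover, at some $\theta_*\in J(R)$,*
$$r^2\pi(r_0,r)\le C(r/R)^a/\Delta(R)\qquad\text{for } r_0\le r\le R. \tag{7}$$

*Proof.* For the first inequality, join the independent events $\mathsf L(r,r'/2)$ and $\mathsf L(r',r'')$ inside the four cones, using (4), and apply Lemma A.2. An annulus of bounded ratio is crossed directly by (P2).

For the second, let $F$ indicate an occupied crossing of $A(r',8r')$. Condition on the points outside $A'=A(3r',6r')$, and divide $A'$ into cells by a grid of mesh $r$. A vacant circuit in $A'$ has conditional probability at least $c$, and $\mathbb EF\ge c$. So the conditional variance of $F$ has mean at least $c$.

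Determine $F$ by exploring the occupied components that meet $\partial S(\rho)$, with $\rho$ uniform in $[4r',5r']$. Consider a cell farther than $C\sqrt{rr'}$ from $\partial A'$. It is read only if $\partial S(\rho)$ passes within $O(\sqrt{rr'})$ of it, or an occupied arm runs from its neighborhood to distance $\sqrt{rr'}$. This has conditional probability at most $C(r/r')^c$. The remaining cells form a fraction $O(\sqrt{r/r'})$ of all cells. Resampling a cell changes $F$ only if there are four alternating arms from radius $r$ to radius $r'$ around it. Averaging OSSS over the conditioning gives $c\le C(r'/r)^{2-a}\pi(r,r')$.

For (7), dilate the model to connection distance $1$ and intensity $\nu e^{2\theta}$. Consider an occupied left-right crossing of $S(4R)$, and fix $y\in S(R)$. Start from the dilated event $\mathsf L(r_0,R)$ around $y$. By (4), at constant cost we can do three things:

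- extend the arms to the four sides of $S(4R)$;
- join the vacant arms along the vertical line through $y$;
- continue the occupied arms to points within $0.1$ of $y\pm(0.75,0)$.

Then there is no occupied crossing, and inserting $y$ creates one. By (3), the crossing probability has $\theta$-derivative at least $cR^2\pi(r_0,R)$ on $J(R)$. So $R^2\pi(r_0,R)\le C/\Delta(R)$ at some $\theta_*$. By (6), $\pi(r_0,r)\le C(R/r)^{2-a}\pi(r_0,R)$, which gives (7). ∎

Taking $r=r_0$ in (7) proves $\Delta(R)\le CR^{-a}$.

### A.5 Allowing any intermediate graph

By monotonicity we may take $t=\min\{M\Delta(R),\frac12\}$, so that $|\theta_*|\le t$. Evaluate $\pi$ at $\theta_*$, and put $\mu_t(r_0,r_0)=1$. For $K\ge64$ and $\rho\ge r_0$, we claim
$$\mu_t(\rho,K\rho)\le\pi(4\rho,K\rho/4)+CK^2t\rho^2\mu_t(r_0,\rho). \tag{8}$$

Let $H$ have two crossing components in $A(\rho,K\rho)$. Change its edges inside $A(3\rho,K\rho/2)$, one at a time, to agree with $G^{\theta_*}$. If the number of crossing components never changes, then $G^{\theta_*}$ has two of them in the smaller annulus. This gives the first term.

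Otherwise some edge $yy'$, of length between $e^{-t}$ and $e^t$, changes that number. Without this edge, $y$ and $y'$ lie in distinct components, each of which reaches a boundary of $A(\rho,K\rho)$. So the event defining $\mu_t(r_0,\rho)$ occurs around $y$. That event does not involve $y$ or $y'$, and the Mecke formula gives the second term.

Let $\rho_j=r_0K^j$. By (6), there is $C_2$, independent of $K$, such that
$$2\pi(r_0,\rho_j)\,\pi(4\rho_j,\rho_{j+1}/4)\le C_2\,\pi(r_0,\rho_{j+1})\qquad\text{if }\rho_{j+1}\le R.$$
Choose $K$ with $K^\kappa\ge C_2$. Put $\rho_*=c_\kappa R(MR^\kappa)^{-1/a}$, with $c_\kappa\le1/K$ small. We show by induction that
$$\mu_t(r_0,\rho_j)\le C_2^{\,j}\,\pi(r_0,\rho_j)\qquad\text{whenever }\rho_j\le\rho_*.$$

Assume this for $j$. Since $C_2^j\le R^\kappa$, (7) bounds the last term of (8) by $CK^2MR^\kappa(\rho_j/R)^a\le CK^2c_\kappa^a$. For small $c_\kappa$ this is at most the first term, by (6). Independence gives $\mu_t(r_0,\rho_{j+1})\le\mu_t(r_0,\rho_j)\mu_t(\rho_j,\rho_{j+1})$, which completes the step.

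Given $r\le MR$, take the largest $\rho_j\le\min\{r,\rho_*\}$, or $j=0$ if there is none. Then
$$r^2\mu_t(r_0,r)\le (r/\rho_j)^2\,CR^\kappa/\Delta(R),\qquad r/\rho_j\le KMR/\rho_*.$$
This proves Lemma 3.1. ∎

## B Proofs of the Remaining Results in Section 3.2

Constants may now depend on $p$ and on the region considered. Put $\ell=\xi\log^2N$. A path *travels* $d$ if it reaches distance $d$ from its start. Every statement about $\mathcal B$ also holds for a slightly larger rectangle, so excursions of length $o(N)$ from $\mathcal B$ are harmless.

### B.1 Proof of Lemma 3.2

**Step 1: off-critical regions.** Fix a compact set, and let $z$ range over its dilation by $N$. Fix $R_0$ with $\Delta(R_0)\le\frac14$. The following hold w.o.p. for all such $z$, all $|u|\le CN$ and all dyadic $R\in[R_0,2\xi]$.

- **(O1)** There is a sample point within $\log N$ of $z$. By (F1), edges of $\mathcal T$ in this region therefore have length $O(\log N)$.
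- **(O2)** If $h(z)\le u-C\ell$, no occupied path for $G_u$ starting at $z$ travels $2\ell$.
- **(O3)** If $h(z)\ge u+N\Delta(R)+C\ell$, no vacant path for $G_u$ starting at $z$ travels $R\log^2N$.

For (O2) and (O3), compare locally with a homogeneous process, apply (P1) and (1), and take a union bound over unit squares and integer $u$. The term $C\ell$ absorbs the local variation of $h$, the rounding, and the change from $f$ to $\tilde f$. In particular, (O2) gives
$$u(z)\le h(z)+C\ell\qquad\text{for sample points }z\in\mathcal B. \tag{9}$$

**Step 2: paths soon reach the local level.** We deduce the following.

**(G1)** *Suppose a curve in the region of Step 1, on which $h\ge k$, joins a sample point $z$ to a point whose $8\ell$-neighborhood lies in the region defining $U$. Then every path in $\mathcal T$ from $z$, by the time it has traveled $4R\log^2N$, contains a point of level at least $k-N\Delta(R)-C\ell$.*

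Let $u$ be this last value and $d=R\log^2N$. Choose $C$ so that (O3) applies within $8\ell$ of the curve. Around each end of the curve there is then an occupied circuit between radii $2d$ and $3d$.

The two circuits lie in one occupied component. Otherwise a vacant circuit surrounding one of them would separate them, and it would pass within $3d$ of the curve, contrary to (O3). So $z$ is surrounded by a closed path of $G_u$ that is connected to $U$. Now (F3) proves (G1).

For $z\in\mathcal B$ we may use its ascent line as the curve, so $k=h(z)$.

**Step 3: levels keep increasing.** We show that for some $\ell'=\xi(\log N)^{O(1)}$ the following holds w.o.p.

**(G2)** *For every $u$, a path in $\mathcal T\cap G_u$ that starts in $\mathcal B$ and travels $\ell'$ contains a point of level at least $u+\xi/5$.*

It suffices to treat integer $u$ and to reach level $u'=u+\xi/4$. Let $\beta$ be a violating path, stopped once it has traveled $\ell'$. Apply (O2), and (G1) with $R=2\xi$, at each of its points. They confine $\beta$ to a strip $|h-u|\le C_3\ell$. Divide this strip into blocks of $s$-width $C_4\ell$, with $C_4$ large. Then $\beta$ crosses at least $c\ell'/\ell$ consecutive blocks from side to side.

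Choose an interval $[j,j+\xi]\subseteq N\overline{J(\xi)}$ containing $0$, and put $h_*=u+j+\xi/2$. By monotonicity and (P2), we have lower bounds on the following crossing probabilities:

- occupied crossings for $G_{u'}$, at scale $\xi$ above height $h_*-\xi/10$, and at all scales above height $u+\xi$;
- vacant crossings for $G_u$, at scale $\xi$ below height $h_*+\xi/10$, and at all scales below height $u-\xi$.

In a block centered at $s_*$, let
$$V=\{|s-s_*|\le\xi/50,\ u-C_3\ell\le h\le h_*\}.$$
Let $E$ be the event that a path of $G_{u'}$, within the $s$-range of the block, joins $V$ to height $u+2C_3\ell$. Let $F$ be the event that a path of $G_u$ in the block joins $V$ to one of its lateral sides.

The event $E$ follows from occupied crossings of $O(\log\log N)$ rectangles of geometrically growing size. The complement of $F$ follows in the same way from a vacant arch over $V$, whose legs spread outwards and end below the strip. By FKG and BK,
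$$\Pr\big(E\setminus(E\circ F)\big)\ge\Pr(E)\,(1-\Pr(F))\ge(\log N)^{-C}.$$

On $E\setminus(E\circ F)$, the path $\beta$ cannot cross the block. Indeed, for large $C_3$, (F1) and (G1) show that a path witnessing $E$ is connected to $U$ in $G_{u'}$. By (F3), $\beta$ cannot meet that path. So $\beta$ must meet $V$, and it then witnesses $F$ with disjoint points.

These blocking events are independent for alternate blocks. If $\ell'/\ell$ is a large power of $\log N$, then w.o.p. every run of $c\ell'/\ell$ blocks contains one, for every $u$. This proves (G2).

**Step 4: conclusion.** Levels are constant on a pond, so (F1) and (G2) bound its diameter by $2\ell'$.

Consider a piece of a branch from $z$ to $z'$. If it does not travel $8\ell$, (2) is immediate. Otherwise, by (G1), its level is at least $h(z)-C\ell$ once it has traveled $8\ell$. By (G2), each further journey of $\ell'$ raises the level by at least $\xi/5$. By (9), there are at most $5(h(z')-h(z)+C\ell)/\xi$ such journeys. This gives (2) with $\Gamma=C\ell'/\xi$. ∎

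### B.2 Proof of Lemma 3.3

Fix $b$ with $3b(1+C_0)<a/3$. Put $W=\Gamma^2w$ and $u_1=h(x)+w$. By (1), $W^2/N=o(\xi)$. Call a configuration *good* if its distances are distinct and it has all the properties proved in B.1.

**A local version of $Z$.** Let $z_0$ be the sample point nearest to $x$, and let $z_0,\dots,z_k=Z$ be the sequence from (F2). In a good configuration,
$$h(Z)\ge u_1-C\ell,\qquad h\le u_1+C\ell\ \text{ on the branch up to }Z. \tag{10}$$
The first bound is (9). For the second, apply (G1) backwards along the branch from any higher point before $Z$. It would produce a point of level at least $u_1$ before $Z$, which is impossible.

By Lemma 3.2 and (10), the point $Z$ and the ponds of $z_0,\dots,z_{k-1}$ lie in
$$Q=\{z:\ |z-x|\le W,\ -m\le\langle z-x,\nabla h(x)\rangle\le w+m\},$$
farther than $\ell$ from its boundary.

Define $Z_Q$ as $Z$ was defined, but use only the points in $Q$, and replace $U$ by those within $\ell$ of $\partial Q$. In a good configuration $Z_Q=Z$. The ponds just listed miss the new target set, while the branch of each $z_i$ visits it before leaving $Q$. So the outlets up to $Z$ are unchanged, and $Z$ still has level at least $u_1$.

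Put $D=\langle Z_Q-x,\nabla s(x)\rangle$, with $D=0$ if $Z_Q$ is undefined. Taylor's formula gives all the claims except the bound on $\mathbb ED$.

**Reflection.** Let $\sigma$ be the reflection in the line through $x$ parallel to $\nabla h(x)$. It preserves $Q$ and reverses the sign of $D$. Let $\chi$ be a cutoff equal to $1$ within $W$ of $x$ and to $0$ beyond $2W$, with $|\nabla\chi|\le C/W$. Put
$$f_\tau=f+\tau\chi\cdot(f\circ\sigma-f),\qquad 0\le\tau\le1.$$

The linear part of $f$ at $x$ is invariant under $\sigma$. Hence $|f_\tau-f|\le C(W/N)^2=o(\epsilon)$ and $|\nabla f_\tau|\le C/N$. So the configuration is good w.o.p. under every $f_\tau$. Since $\mathbb E_1D=-\mathbb E_0D$, (3) gives
$$|\mathbb E_0D|\le CW\Big(\frac WN\Big)^2\sup_\tau\int_Q{\Pr}_\tau\big(D(\omega\cup\{v\})\ne D(\omega)\big)\,dv. \tag{11}$$
By the Mecke formula and Cauchy–Schwarz, cases where $\omega$ or $\omega\cup\{v\}$ is not good contribute $o(1)$ to the integral. In the remaining cases, inserting $v$ must change $Z$.

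**A point that changes $Z$ is a cut point.** Let $\varrho=|v-x|\ge\log^4N$, so that $z_0$ is unchanged. In $\omega\cup\{v\}$, let $\beta$ be the branch of $z_0$, with sequence $z_0,\dots,z_k=Z$, and put $H=G_{u_1}\cup\beta$. We claim that $v$ separates $z_0$ from $U$ in $H$.

Suppose that a simple path of $H$ joins them and avoids $v$. For $i<k$, the pond of $z_i$ is a union of components of $G_{u_1}$. The only edges of $H$ leaving it are its own outlet and the preceding outlet. So the path uses all these outlets in order. Its part after $z_i$ lies in $G_{u(z_i)}$, and its part after $Z$ lies in $G_{u_1}$.

Deleting a point cannot raise a level. Deleting $v$ therefore leaves the levels and outlets of $z_0,\dots,z_{k-1}$ unchanged, and leaves $Z$ with level at least $u_1$. Thus $Z$ is unchanged, which is a contradiction. This proves the claim.

It follows that $v\in\beta$, and the two halves of $\beta$ lie in distinct components of $H-v$.

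**Counting cut points.** Let $R$ be the largest dyadic number not exceeding $\min\{\xi,\varrho/(20\log^2N)\}$. By (G1), the edges of $\beta$ within $\varrho/2$ of $v$ lie in $G_{u_0}$, where $u_0=h(x)-N\Delta(R)-C\ell$. In that disc, $G_{u_1}\subseteq H\subseteq G_{u_0}$, and both halves of $\beta$ run from $v$ to its boundary.

Use Cartesian coordinates centered at $v$. The map
$$(y_1,y_2)\mapsto e^{h(x)/N}\Big(y_1,\ \int_0^{y_2}\frac{f_\tau(y_1,y)}{f(x)}\,dy\Big)$$
sends the process to one of intensity $\nu$. On the disc, its derivative is $e^{h(x)/N}(I+O(W/N))$. The image of $\omega$ thus satisfies the event defining $\mu_t(r_0,c\varrho)$, with $t=\Delta(R)+CW/N=o(1)$.

Since $\Delta(R)\ge\Delta(\xi)\ge\epsilon$, Lemma 3.1 applies with $M=N^{2b}$ and $\kappa=b$. It bounds this probability by $CN^{3bC_0}/(\epsilon\varrho^2)$. Use the trivial bound for $\varrho<\log^4N$. The integral in (11) is then at most $N^{3bC_0+o(1)}/\epsilon$. Since $W=\xi N^{b+o(1)}$,
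$$|\mathbb E_0D|\le\xi\,\epsilon\,N^{3b(1+C_0)+o(1)}\le\xi .\qquad∎$$

### B.3 Proof of Theorem 3.4

By compactness, it suffices to treat arcs lying well inside one rectangle $\mathcal B$. We build a barrier on each side of a branch.

Fix integer coordinates $(s_0,h_0)$ well inside $\mathcal B$, and put $q=\Gamma^4\xi$. Let $x_i$ be the point with coordinates $(s_i,h_i)$, where
$$h_{i+1}=h_i+w+4m,\qquad s_{i+1}=s_i+D(x_i)+q .$$
Stop on leaving $\mathcal B$. The variables $D(x_i)$ use disjoint strips, and $x_i$ is determined by the earlier strips. There are $O(N/w)$ steps. Lemma 3.3 and Azuma's inequality give, w.o.p.,
$$\max_i|s_i-s_0|\le C\frac Nw(q+\xi)+C\Gamma^2\sqrt{Nw}\,\log N\le N^{1-b/2}. \tag{12}$$
A union bound makes this simultaneous for all integer starting points, and also with $-q$ in place of $q$.

Work in a good configuration satisfying (12). For a branch $\beta$, let $s_\beta(k)$ be its $s$-coordinate when it first reaches height $k$. Let $\beta_i$ be the branch of the sample point nearest to $x_i$, and put $k_i=h_i+m$. By (2) and (10),
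$$s_{\beta_i}(k_i)=s_i+o(q),\qquad s_{\beta_i}(k_{i+1})=s_i+D(x_i)+o(q). \tag{13}$$

Let $\beta$ be the branch of a sample point $z$. Choose $(s_0,h_0)$ by rounding $(s(z)+q,\,h(z))$. We prove by induction that
$$s_\beta(k_i)\le s_i-q/2.$$
The case $i=0$ follows from (2).

For the inductive step, take the arcs of $\beta$ and $\beta_i$ that end at their first visit to height $k_{i+1}$ and begin at their last preceding visit to height $k_i$. By (2), these last visits are within $o(q)$ of the first visits. So by (13), the arc of $\beta$ begins at the smaller $s$-coordinate.

If the arcs are disjoint, planarity preserves their order. If they meet, (F1) makes their endpoints equal. In both cases $s_\beta(k_{i+1})\le s_{\beta_i}(k_{i+1})$, and (13) completes the step. The symmetric induction with $-q$ runs at the same time and keeps $\beta$ inside $\mathcal B$.

By (12) and (2), the branch satisfies $|s-s(z)|=O(N^{1-b/2})$ and $h\ge h(z)-\Gamma\xi$ until it has passed the end of the arc. By (F2) and Lemma 3.2, Prim's tree consists of ponds of diameter at most $\Gamma\xi$ placed along this branch. It is connected and has edges of length $O(\log N)$. The stopped tree is therefore within Hausdorff distance $O(N^{1-b/2})$ of the dilated arc.

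Undo the dilation and take $\alpha=b/5$. Conditioning the Poisson sample to have exactly $n$ points multiplies failure probabilities by $O(\sqrt n)$, which preserves the conclusion. ∎

### B.4 Proof of Theorem 3.5 and Corollary 3.6

Now let $U$ be the set of accepted sample points, and use the original scale. Steps 1 and 2 of B.1, apart from (9), apply to this target too. By conditioning and Borel–Cantelli, they and Theorem 3.4 hold almost surely for all large $n$.

Fix an open set $V$. Call $x$ *settled* if it has a neighborhood such that, almost surely for all large $n$, every sample point in it inherits its label from a point of $V$. The settled points form an open set. Theorem 3.4 and (F2) give a transfer rule:

> If $\Phi_T(x)$ is settled and $\Phi_{[0,T]}(x)$ avoids $L$, then $x$ is settled.

We show that $x$ is settled whenever $\psi(x)\in V$, by induction on the length of the recursion in Definition 2.3.

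**Case 1.** By transversality, $\psi$ is $C^1$ near $x$. Apply Theorem 3.4 to sample points $z$ near $x$, with $T$ slightly beyond the entrance time. A point of the stopped tree lies outside $L$ if its density is below $p(\psi(z))-Cn^{-\alpha}$, and inside $L$ if its density is above $p(\psi(z))+Cn^{-\alpha}$. Edges have length $O(n^{-1/2}\log n)$. So the first accepted point taken is within $O(n^{-\alpha})$ of $\psi(z)$. This settles $x$ and gives the rate.

**Lakes.** By the transfer rule, we may assume that $x$ lies in the lake $\Lambda$. Fix a small $\delta>0$. Points near $x$ are joined to the interior of $L$ by curves on which $p\ge\lambda_\Lambda-\delta$. By (G1), their branches reach the level corresponding to density $\lambda_\Lambda-2\delta$ within distance $o(1)$. By (O2), these branches lie in $\{p\ge\lambda_\Lambda-3\delta\}$ for all large $n$.

**Case 2.** The boundary of $\Lambda$ has no critical point. As $\delta\downarrow0$, the component of $\{p\ge\lambda_\Lambda-3\delta\}$ containing $\Lambda$ shrinks to $\overline\Lambda$, and its intersection with $L$ shrinks to $\{g\}$. So $x$ is settled.

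**Case 3.** The point $x'$ is settled by induction. Take a small disc around the saddle $g$, disjoint from $L$. In it, $\{p\ge\lambda_\Lambda\}$ consists of two sectors. Let $\Sigma$ be the compact arc where the sector outside $\Lambda$ meets the circle.

If the disc is small, the ascent lines from $\Sigma$ avoid $L$ until they reach any prescribed neighborhood of $x'$. This follows from the local form of a nondegenerate saddle. By the transfer rule and compactness, there is a neighborhood of $\Sigma$ in which all sample points eventually inherit their labels from $V$.

Since $g$ is the only gate, for small $\delta$ every curve in $\{p\ge\lambda_\Lambda-3\delta\}$ from $\Lambda$ to $L$ passes arbitrarily close to $\Sigma$. The branches from points near $x$ therefore have vertices in that neighborhood. So $x$ is settled, and Theorem 3.5 follows.

Finally, $\psi_n$ depends only on the features. Given all features, the inherited label has mean $\eta(\psi_n(X))$ and is independent of the test label. The conditional error is thus $\frac12\big(1-\eta(X)\eta(\psi_n(X))\big)$. Dominated convergence proves Corollary 3.6. ∎
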